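# How much memory replaces the line search in the SM gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** The SM method of Stanimirović and Miladinović divides the gradient by a curvature estimate obtained from function values, and then backtracks. We study whether the last $m$ estimates can take the place of the backtracking on smooth uniformly convex functions of condition number $\kappa$, when the initial estimate lies between the two curvature bounds. If the gradient is divided by the largest of these estimates, the critical memory in every dimension $n\ge2$ is $(1+o(1))\,\kappa\ln^2\kappa/(4\ln 2)$ as $\kappa\to\infty$. Above it the method converges linearly. Below it a $C^\infty$ function of two variables traps an open set of initial points in a cycle. We also consider all deterministic rules that are continuous in the current gradient and keep the steplength between the reciprocals of the largest recent and the smallest past estimate, up to a fixed damping factor. To converge in all dimensions, every such rule needs memory $\kappa^{1-o(1)}$.

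**Keywords** Gradient descent methods · Line search · Auto-conditioned stepsize · Lower bounds · Periodic orbits

**Mathematics Subject Classifications (2020)** 90C25 · 90C30 · 65K05

## 1 Introduction

The problem studied in this paper is

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ has continuous second derivatives and

$$\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad 0<\mu\le1\le L. \tag{1.2}$$

We write $\mathcal F_n(\kappa)$ for the class of functions satisfying (1.2) with $L/\mu=\kappa$. The normalization $\mu\le1\le L$ is that of [14, Lemma 4.1]. It places the initial curvature estimate $\gamma_0=1$ between the two bounds. The minimizer is denoted by $x^*$, and for a gradient method

$$x_{k+1}=x_k-\alpha_kg_k \tag{1.3}$$

we use the notation $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$.

Stanimirović and Miladinović [14] take $\alpha_k=t_k/\gamma_k$, where the *acceleration parameter* is

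$$\gamma_{k+1}=\frac{2\,(f_{k+1}-f_k-g_k^Ts_k)}{\|s_k\|^2}. \tag{1.4}$$

Their quadratic model recommends $t_k=1$, and they backtrack from this value. They prove linear convergence of the resulting SM method for uniformly convex functions, and give a separate analysis for quadratics with $\kappa<2$. They close by pointing to other possible acceleration parameters. We ask how far their convergence theorem survives when the line search is removed and the parameter is chosen from recent values of (1.4).

Quadratics show no obstruction. There $1/\gamma_k$ is the Barzilai–Borwein (BB) steplength [2]. Raydan [13] proved convergence of the BB method on strictly convex quadratics for every $\kappa$, and Friedlander, Martínez, Molina and Raydan [5] extended this to steplengths with bounded delay. Recent results on its rate are given in [9, 17].

For general uniformly convex functions, two extremes have been studied. With one estimate the iterates may cycle. Burdakov, Dai and Huang [4] showed this for the BB method, and Meng, Shen, Xue and Zhang [11] for the closely related steplength of Kahan. At the other extreme, the auto-conditioned methods of Lan, Li and Xu [8] and of Yagishita and Ito [16] use the maximum of *all* previous values of (1.4). They need no line search, but their steplength can never grow again. The method of Malitsky and Mishchenko [10] does let it grow, using differences of gradients in place of (1.4). Lower bounds for predetermined steplengths, such as [7], do not apply to these adaptive rules.

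We treat the range between the two extremes, for which we know of no earlier quantitative result. Suppose that the gradient is divided by the largest of the last $m$ estimates. For $n\ge2$ and $\kappa\to\infty$, we prove that the memory needed for convergence on $\mathcal F_n(\kappa)$ is

$$m=(1+o(1))\,\frac{\kappa\ln^2\kappa}{4\ln2}. \tag{1.5}$$

We also prove that, if the dimension is unrestricted, no rule in the class of Definition 2.1 improves on (1.5) by more than a factor $\kappa^{o(1)}$.

Section 2 defines this class, and Section 3 states the algorithm based on the largest recent estimate. Its convergence is proved in Section 4. Both lower bounds are proved in Section 5.

## 2 Gradient descent algorithms with finite memory

By Taylor's theorem, $\mu\le\gamma_k\le L$. Substituting (1.3) into (1.4) gives the exact identity

$$f_{k+1}-f_k=\frac12\Big(\gamma_{k+1}-\frac2{\alpha_k}\Big)\|s_k\|^2. \tag{2.1}$$

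Thus the steplength $1/\gamma_k$ decreases $f$ precisely when $\gamma_{k+1}<2\gamma_k$. This always holds for $\kappa<2$. For larger $\kappa$, a natural substitute for backtracking is to remember large estimates for some time. Put $\gamma_j=1$ for $j\le0$ and

$$\Gamma_k=\max\{\gamma_j:\ k-m<j\le k\}. \tag{2.2}$$

**Definition 2.1** Let $m\ge1$ be an integer and let $0<t\le1$. A *rule with memory $m$ and damping $t$* chooses $\alpha_k$ as a deterministic function of $k$ and $(x_j,f_j,g_j)_{0\le j\le k}$. This function is continuous in $g_k\ne0$ when its other arguments are fixed, and it satisfies

$$\frac t{\Gamma_k}\le\alpha_k\le\frac1{\min_{j\le k}\gamma_j}. \tag{2.3}$$

The rule may consult its whole history. The memory restriction is the left inequality: an estimate that has left the window no longer justifies a short step.

Since $\gamma_k$ does not involve $g_k$, the continuity requirement is automatic for rules based on the estimates alone. The class therefore contains $\alpha_k=t/\gamma_k$, delayed and cyclic choices from the window, and the reciprocal of any mean or quantile of the window.

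## 3 Acceleration based on the largest recent estimate

The most cautious rule with $t=1$ is the following.

**Algorithm 3.1** The SM method with memory $m$ and no line search.

**Require:** A function $f$, a point $x_0$ and $m\in\{1,2,\dots,\infty\}$.

1. Set $k=0$ and $\gamma_j=1$ for $j\le0$.
2. If $g_k=0$, return $x_k$.
3. Compute $\Gamma_k$ from (2.2) and set $x_{k+1}=x_k-g_k/\Gamma_k$.
4. Compute $\gamma_{k+1}$ from (1.4), increase $k$ by one and go to Step 2.

For $m=1$ this is the SM method with $t_k=1$. For $m=\infty$ it is the auto-conditioned gradient method.

The proofs make the following explanation of (1.5) precise. Each time $\Gamma_k$ doubles, the distance to $x^*$ can grow by a factor of about $\sqrt{L/\Gamma_k}$. There is room for $\log_2\kappa$ doublings, so the logarithm of the total growth is about $\ln^2\kappa/(4\ln2)$. The next $m$ steps may reduce this logarithm by only $m/\kappa$. Then the large estimates expire and the process can repeat.

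## 4 Convergence analysis

Throughout this section $f\in\mathcal F_n(\kappa)$, $\kappa\ge2$, and $\{x_k\}$ is generated by Algorithm 3.1. Put

$$r_k=\|x_k-x^*\|,\qquad \Delta_k=f_k-f(x^*),\qquad V_k=r_k^2+\frac{2\Delta_k}{\Gamma_k},\qquad q=e^{-2/\kappa}.$$

We use the standard consequences of (1.2):

$$\tfrac\mu2r_k^2\le\Delta_k\le\tfrac L2r_k^2,\qquad\|g_k\|^2\le2L\Delta_k,\qquad g_k^T(x_k-x^*)\ge\Delta_k+\tfrac\mu2r_k^2. \tag{4.1}$$

The first lemma is a form of the usual one-step estimate for gradient descent (see [3]).

**Lemma 4.1** *Let $\rho=\gamma_{k+1}/\Gamma_k$.*

1. *If $\rho\le1$, then $r_{k+1}^2\le qr_k^2$. If also $\Gamma_{k+1}=\Gamma_k$, then $V_{k+1}\le qV_k$.*
2. *If $\rho>1$, then $V_{k+1}\le qV_k+2(1-1/\rho)\|s_k\|^2$.*

*Proof* Put $a=\mu/\Gamma_k\in[1/\kappa,1]$. From (2.1) and (4.1),

$$\frac{2\Delta_{k+1}}{\Gamma_k}=\frac{2\Delta_k}{\Gamma_k}+(\rho-2)\|s_k\|^2, \tag{4.2}$$

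$$r_{k+1}^2\le(1-a)r_k^2-\frac{2\Delta_k}{\Gamma_k}+\|s_k\|^2. \tag{4.3}$$

Also $V_k\ge(1+a)r_k^2$ and $(1-a)/(1+a)\le e^{-2a}\le q$, so $(1-a)r_k^2\le qV_k$.

If $\rho\le1$, adding (4.2) and (4.3) gives

$$(1+a)r_{k+1}^2\le r_{k+1}^2+2\Delta_{k+1}/\Gamma_k\le(1-a)r_k^2,$$

which proves the first part. If $\rho>1$, then $\Gamma_{k+1}=\rho\Gamma_k$. Divide (4.2) by $\rho$, add (4.3), and discard the nonpositive multiple of $\Delta_k$. □

The analyses in [8, 16] count the steps at which the estimate grows by a fixed factor. To obtain the exact constant we weight these steps by a potential. Let

$$u_k=\log_2(L/\Gamma_k),\qquad\Psi(u)=\tfrac12u^2+8u.$$

**Lemma 4.2** *If $\Gamma_{k+1}\ge\Gamma_k$, then $V_{k+1}\le q\,2^{\Psi(u_k)-\Psi(u_{k+1})}V_k$.*

*Proof* The case $\Gamma_{k+1}=\Gamma_k$ follows from Lemma 4.1. Otherwise $\rho>1$. Write $u=u_k$ and $d=\log_2\rho\in(0,u]$. Since $1/q\le e$, it suffices to prove

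$$\log_2W\le\Psi(u)-\Psi(u-d)=d\,(u-d/2+8),\qquad W:=1+2e\Big(1-\frac1\rho\Big)\frac{\|s_k\|^2}{V_k}. \tag{4.4}$$

By (4.1), $\|s_k\|^2\le2^uV_k$, so $\log_2W\le u+3$. If $\rho<2$, then (4.2) and $\Delta_{k+1}\ge0$ also give $\|s_k\|^2\le V_k/(2-\rho)$. We distinguish three cases.

If $\rho\ge2$, the right side of (4.4) is at least $\Psi(u)-\Psi(u-1)>u+3$.

If $\rho\le3/2$, then $\rho(2-\rho)\ge3/4$. Hence $W\le1+8(\rho-1)\le\rho^8$, while the right side of (4.4) is at least $8d$.

If $3/2<\rho<2$, then $0.58<d<1$, and the right side of (4.4) is at least $du+4$. This is at least $u+3$ when $(1-d)u\le1$. When $(1-d)u>1$, the inequality $2^d\le1+d$ gives $2-\rho>1/u$. Then $W\le7u$, and $\log_2W\le3+\log_2u\le4+u/2\le4+du$. □

**Theorem 4.1** *Let $f\in\mathcal F_n(\kappa)$, $\kappa\ge2$, and put*

$$B=\frac{\ln^2\kappa}{4\ln2}+5\ln\kappa.$$

*For every $m\in\{1,2,\dots,\infty\}$, the iterates of Algorithm 3.1 satisfy*

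$$\|x_k-x^*\|\le\exp\Big(B-k\Big(\frac1\kappa-\frac Bm\Big)\Big)\|x_0-x^*\|. \tag{4.5}$$

*In particular, they converge R-linearly to $x^*$ whenever $m>\kappa B$.*

*Proof* Split $\{0,\dots,k\}$ into maximal intervals on which $\Gamma_j$ is nondecreasing. A step joining two intervals has $\gamma_{j+1}\le\Gamma_j$. So does a step inside an interval on which $\Gamma_j$ is constant. By Lemma 4.1, each of these steps multiplies $r_j$ by at most $e^{-1/\kappa}$.

Let $[a,b]$ be an interval on which $\Gamma_j$ is not constant. We have $0\le u_j\le\log_2\kappa$ and $V_a\le(1+\kappa)r_a^2\le\kappa^2r_a^2$. Lemma 4.2 yields

$$r_b^2\le V_b\le q^{b-a}\,2^{\Psi(\log_2\kappa)}\kappa^2r_a^2=q^{b-a}e^{2B}r_a^2.$$

Let $j\in(a,b]$ be the last index with $\Gamma_j>\Gamma_{j-1}$, so that $\Gamma_b=\gamma_j$. If $b<k$, then $\Gamma_{b+1}<\gamma_j$, which forces $b+1\ge j+m$. Thus every nonconstant interval that does not contain $k$ has more than $m$ elements. There are therefore at most $1+k/m$ nonconstant intervals. Multiplying the estimates gives (4.5). □

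## 5 Lower bounds

Both examples are built by prescribing values and gradients along a trajectory. The underlying interpolation inequality is due to Taylor, Hendrickx and Glineur [15]; see [1] for infinite sets and [6] for its use in finding cycles. We prove the smooth version that we need.

For data $(z_i,f_i,g_i)$ and constants $0<\mu<1<L$, put $\Lambda=L-\mu$ and

$$h_i=f_i-\tfrac\mu2\|z_i\|^2,\qquad p_i=g_i-\mu z_i,$$

$$D_{ij}=h_j-h_i-p_i^T(z_j-z_i),\qquad R_{ij}=\frac{\|p_j-p_i\|^2}{2\Lambda}.$$

**Proposition 5.1** *Suppose that $\inf_{i\ne j}\|z_i-z_j\|>0$ and that, for some $\theta>0$,*

$$D_{ij}-R_{ij}\ge\theta\big(\|z_j-z_i\|^2+\|p_j-p_i\|^2\big)\quad\text{for all }i\ne j. \tag{5.1}$$

*Then some $C^\infty$ function satisfying (1.2) equals $f_i+g_i^T(z-z_i)+\frac12\|z-z_i\|^2$ near each $z_i$. For finitely many distinct points it suffices that $D_{ij}>R_{ij}$ for all $i\ne j$.*

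*Proof* Let $\Omega$ be the union of disjoint balls of a common radius $\eta$ about the $z_i$. On the $i$th ball define

$$h(z)=h_i+p_i^T(z-z_i)+\tfrac{1-\mu}2\|z-z_i\|^2,\qquad p=\nabla h.$$

For small $\eta$ we have

$$h(w)\ge h(z)+p(z)^T(w-z)+\frac{\|p(w)-p(z)\|^2}{2\Lambda}\qquad(z,w\in\Omega). \tag{5.2}$$

Within one ball this follows from $0<1-\mu<\Lambda$. For two different balls, the slack in (5.2) differs from $D_{ij}-R_{ij}$ by $O\big(\eta(\|z_j-z_i\|+\|p_j-p_i\|+\eta)\big)$, uniformly in $i,j$. Since the points are separated, (5.1) absorbs this error.

Define

$$P(y)=\sup_{z\in\Omega}\Big\{h(z)+p(z)^T(y-z)+\frac{\|p(z)\|^2}{2\Lambda}\Big\},\qquad \bar h(x)=\inf_y\Big\{P(y)+\frac\Lambda2\|x-y\|^2\Big\}.$$

For $w\in\Omega$, (5.2) gives $P(w-p(w)/\Lambda)\le h(w)-\|p(w)\|^2/(2\Lambda)$, so $\bar h(w)\le h(w)$. Keeping only $z=w$ in the supremum gives the reverse inequality. As the Moreau envelope of a proper closed convex function, $\bar h$ is convex with a $\Lambda$-Lipschitz gradient.

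Convolve $\bar h$ with a smooth radial probability density supported in the ball of radius $\eta/2$. Near every $z_i$ this adds the same constant. Subtracting that constant and adding $\frac\mu2\|z\|^2$ gives the required function. □

### 5.1 An attracting cycle in the plane

**Theorem 5.1** *For every sufficiently large $\kappa$ there are a $C^\infty$ function $f\in\mathcal F_2(\kappa)$ with $\nabla f(0)\ne0$ and an integer*

$$m_0\ge\frac{\kappa\ln^2\kappa}{4\ln2}-C\kappa\ln\kappa\,\ln\ln\kappa, \tag{5.3}$$

*where $C$ is an absolute constant, such that Algorithm 3.1 has the following properties.*

1. *If $1\le m\le m_0$, the iterates from $x_0=0$ are periodic. From every sufficiently close initial point, they enter this cycle after finitely many steps.*
2. *If $1\le m\le m_0$ and $\tilde f$ is sufficiently $C^1$-close to $f$ near the cycle, then the iterates for $\tilde f$ satisfy $\nabla\tilde f(x_k)\not\to0$ for all $x_0$ near $0$.*
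3. *For every $m$, including $m=\infty$, the iterates from $x_0=0$ satisfy $f(x_k)>f(x_0)$ for $1\le k\le\min\{m,m_0\}$.*

*Proof* Put $\varepsilon=1/\ln\kappa$, $\mu=1-\varepsilon$, $L=\mu\kappa$ and $K=(1-2\varepsilon)\kappa$. All estimates below are for large $\kappa$, with absolute implied constants.

*The data.* Let $J$ be the largest integer with $\varepsilon^{-2}(2+\varepsilon)^{J-1}\le\varepsilon^6\kappa$, and let $T=J+1$. Define

$$G_0=1,\qquad G_k=\varepsilon^{-2}(2+\varepsilon)^{k-1}\quad(1\le k\le J),\qquad G_T=K,$$

$$\xi_0=0,\qquad\xi_1=1,\qquad\xi_{k+1}=\varepsilon\sqrt{\kappa/G_k}\;\xi_k\quad(1\le k\le J).$$

The sequence $G_k$ is increasing, and

$$\xi_{k+1}\ge\varepsilon^{-2}\,2^{(J-k)/2}\,\xi_k\qquad(1\le k\le J). \tag{5.4}$$

Let $z_k=((-1)^{k+1}\xi_k,0)$ for $0\le k\le T$, and $z_{T+1}=(0,Y)$ with $Y=\varepsilon\xi_T$. Prescribe

$$g_k=G_k(z_k-z_{k+1})\quad(0\le k\le T),$$

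$$f_0=0,\qquad f_{k+1}=f_k+\tfrac12(G_{k+1}-2G_k)(\xi_k+\xi_{k+1})^2\quad(0\le k\le J). \tag{5.5}$$

Write $E_k=G_k\xi_k^2$. For $1\le k\le J$ we have $G_k-2G_{k-1}\ge\frac25\varepsilon G_k$, $\xi_k^2\le\varepsilon^2E_k$ and $E_{k-1}\le\varepsilon^4E_k$. Induction in (5.5) gives

$$\tfrac16\varepsilon E_k\le h_k\le f_k\le E_k\quad(1\le k\le J),\qquad f_T=\tfrac12E_T\,(1+O(\varepsilon^2)). \tag{5.6}$$

Consequently

$$K':=2K+\frac{Y^2-2f_T}{\xi_T^2+Y^2}=K\,(1+O(\varepsilon^2)).$$

Let $\mathcal W$ be the finite set of points $(0,y)$ with

$$y=Y(1-1/K)^a(1-1/K')^b\ge1,\qquad a,b\in\{0,1,2,\dots\}.$$

It contains $z_{T+1}$. At each $w=(0,y)\in\mathcal W$ prescribe the value $\frac12y^2$ and the gradient $w$. Then $h_w=\frac\varepsilon2y^2$ and $p_w=(0,\varepsilon y)$.

*Interpolation.* For $0\le k\le J$ we have $p_k=((-1)^{k+1}P_k,0)$, where $G_k\xi_{k+1}\le P_k\le2G_k\xi_{k+1}$ and $P_0=1$. For $1\le j\le J$ and $0\le i\le j$, it follows that

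$$P_j\xi_j\ge\varepsilon^{-2}E_j,\qquad P_i^2\le4\varepsilon^2\kappa E_j. \tag{5.7}$$

We check $D>R$, in both orders, for three kinds of pairs.

(i) Consider $z_i,z_j$ with $0\le i<j\le J$. By (5.7), $R_{ij}=O(\varepsilon^2E_j)$. The number $p_i^T(z_j-z_i)$ is negative if $i=j-1$. Otherwise it is at most $4G_i\xi_{j-1}\xi_j\le4\varepsilon^2E_j$. Hence

$$D_{ij}\ge\big(\tfrac16\varepsilon-\varepsilon^4-4\varepsilon^2\big)E_j,\qquad D_{ji}\ge\tfrac12P_j\xi_j-h_j\ge\big(\tfrac12\varepsilon^{-2}-1\big)E_j.$$

Both exceed $R_{ij}$.

(ii) Consider $z_j$, $0\le j\le J$, and $w=(0,y)\in\mathcal W$. Then

$$D_{wj}=h_j+\tfrac\varepsilon2y^2,\qquad D_{jw}=P_j\xi_j-h_j+\tfrac\varepsilon2y^2\ge D_{wj},\qquad R_{jw}=\frac{P_j^2+\varepsilon^2y^2}{2\Lambda}.$$

For $j\ge1$ the required inequality follows from (5.6) and (5.7). For $j=0$ it follows from $y\ge1$ and $\varepsilon\Lambda>2$. Two points of $\mathcal W$ at distance $d>0$ give $D=\varepsilon d^2/2>\varepsilon^2d^2/(2\Lambda)=R$.

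(iii) Consider $z_T$ and any other data point $v$. Since $p_T=(K-\mu)z_T-Kz_{T+1}$, the three quantities $2h_T$, $p_T^Tz_T$ and $\|p_T\|^2/K$ all equal $E_T(1+O(\varepsilon^2))$. The point $v$ lies either on the horizontal axis with $\|v\|\le\varepsilon^2\xi_T$, or on the vertical axis with $\|v\|\le\varepsilon\xi_T$. In both cases

$$|p_T^Tv|+|h_v|+\xi_T\|p_v\|=O(\varepsilon^2E_T).$$

Thus $D_{vT}$ and $D_{Tv}$ equal $\frac12E_T(1+O(\varepsilon^2))$. As $K/\Lambda=1-\varepsilon+O(\varepsilon^2)$, we get $R_{Tv}=\frac12E_T(1-\varepsilon+O(\varepsilon^2))$, which is smaller.

Proposition 5.1 now provides $f\in\mathcal F_2(\kappa)$. It satisfies $f(0)=0$ and $\|\nabla f(0)\|=1$, and it equals $\frac12\|z\|^2$ on a neighbourhood of $\mathcal W$.

*The trajectory.* Set $m_0=\lfloor(1-3\varepsilon)\kappa\ln Y\rfloor$. By (5.4), $Y\ge2^{J(J-1)/4}$, and by definition

$$J>\frac{\ln\kappa-8\ln\ln\kappa}{\ln(2+\varepsilon)}=\log_2\kappa-O(\ln\ln\kappa).$$

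This proves (5.3).

Start from $x_0=0$. By (2.1), (5.5) and the monotonicity of $G_k$, we have $x_k=z_k$ and $\Gamma_k=\gamma_k=G_k$ for $k\le T$, whatever $m$ is. Next, $x_{T+1}=(0,Y)$ and $\gamma_{T+1}=K'$.

Both $K$ and $K'$ exceed $(1-3\varepsilon)\kappa+1$. Since $\ln(1-1/s)\ge-1/(s-1)$ for $s>1$, any product of at most $m_0$ factors $1-1/K$ or $1-1/K'$ is at least $1/Y$. Induction therefore gives, for $1\le i\le\min\{m,m_0\}$,

$$\Gamma_{T+i}\in\{K,K'\},\qquad x_{T+i+1}=(1-1/\Gamma_{T+i})\,x_{T+i}\in\mathcal W,\qquad\gamma_{T+i+1}=1.$$

All prescribed values other than $f_0$ are positive, so the third assertion holds.

Let $m\le m_0$ and $N=T+m+2$. At iteration $N-1$ every estimate in the window equals $1$. Hence $x_N=x_{N-1}-g_{N-1}=0$, and $f(0)=0$ gives $\gamma_N=1$. The state $(x_k;\gamma_k,\dots,\gamma_{k-m+1})$ has returned to its initial value $\zeta=(0;1,\dots,1)$.

*Stability.* The map $S_f$ that advances the state is continuous wherever the gradient is nonzero. For an initial state near $\zeta$, the points $x_{T+1},\dots,x_{N-1}$ therefore still lie in the open set where $f=\frac12\|z\|^2$. The $m$ estimates between them equal $1$ exactly, and again $x_N=0$ and $\gamma_N=1$. So $S_f^N$ is identically $\zeta$ on a small closed ball $\mathcal B$ about $\zeta$. This proves the first assertion.

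Choose $\mathcal B$ so small that all these trajectories stay near the cycle and $\|\nabla f\|\ge3/4$ at their initial points. By compactness, $S_{\tilde f}^N\to S_f^N$ uniformly on $\mathcal B$ as $\tilde f\to f$ in $C^1$ near the cycle. For $\tilde f$ close to $f$, it follows that $S_{\tilde f}^N(\mathcal B)\subset\mathcal B$ and $\|\nabla\tilde f(x_{jN})\|\ge1/2$ for all $j$. This proves the second assertion. □

**Corollary 5.1** *Let $n\ge2$. Let $\kappa_n(m)$ be the supremum of those $\kappa$ for which Algorithm 3.1 converges to $x^*$ for every $f\in\mathcal F_n(\kappa)$ and every $x_0$. Then, uniformly in $n$,*

$$\kappa_n(m)=(4\ln2+o(1))\,\frac m{\ln^2m}\qquad(m\to\infty).$$

*Proof* The example extends to $\mathbb R^n$ by adding half the squared norm of the remaining coordinates. Fix $\eta\in(0,1)$ and let $\kappa=(1\pm\eta)(4\ln2)\,m/\ln^2m$. Then $\kappa\ln^2\kappa/(4\ln2)=(1\pm\eta+o(1))\,m$. For large $m$, Theorem 4.1 applies with the minus sign and Theorem 5.1 with the plus sign. The claim follows because the classes $\mathcal F_n(\kappa)$ increase with $\kappa$. □

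The constant is also exact for the auto-conditioned method, $m=\infty$. By (4.1) and (4.5), that method has $f(x_k)<f(x_0)$ whenever $x_0\ne x^*$ and $k>\kappa(B+\frac12\ln\kappa)$. By the third assertion of Theorem 5.1, its worst-case time to the first improvement on $f(x_0)$ is therefore given by (1.5) for $n\ge2$.

### 5.2 Arbitrary rules with finite memory

The preceding example relies on short steps being taken after small estimates have been seen, and another rule might avoid such steps. In the next construction no estimate falls below $1$, although $\mu$ is much smaller. The data are chosen in response to the rule, as in the resisting oracles of Nemirovski and Yudin [12].

**Theorem 5.2** *For each $t\in(0,1]$ there is a constant $C_t$ with the following property. Let $m\ge1$ and $n=m+2\lceil\sqrt{\ln(2m)}\,\rceil+2$. For every rule on $\mathbb R^n$ with memory $m$ and damping $t$, there are a $C^\infty$ function $f\in\mathcal F_n(\kappa)$ with*

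$$\kappa\le m\exp\big(C_t\sqrt{\ln(2m)}\,\big)$$

*and an initial point for which $f(x_k)\to\infty$.*

*Proof* Put

$$H=\lceil\sqrt{\ln(2m)}\,\rceil,\quad N=m+2H,\quad\nu=\frac1{2N},\quad\delta=\Big(\frac t3\Big)^{2H+2},\quad c=\frac{\delta^3}{32},\quad A=\frac8{c^2\delta}.$$

Since $A\ge8\cdot9^H$, we have $A^H\ge16Hm\ge1/\nu$. Write $x=(y,u)\in\mathbb R\times\mathbb R^{N+1}$, let $e_0,\dots,e_N$ be the standard basis of the second factor, and define

$$Q(x)=\tfrac\nu2y^2+\tfrac c2\|u\|^2.$$

*The data.* The trajectory consists of rounds $\ell=0,1,\dots$. Round $\ell$ has scale $\sigma=A^{\ell H}$ and contains $N+1$ points, numbered locally $0,\dots,N$. Its first point is $(\sigma/\nu,\sigma e_0)$. Given a steplength $\alpha\in[\delta,1]$ at point $i$, the next point is defined as follows.

- (a) For $0\le i<m$, let $y_{i+1}=(1-\nu\alpha)y_i$ and $u_{i+1}=\lambda u_i+\sigma\sqrt{1-\lambda^2}\,e_{i+1}$, where
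$$1-\lambda=\frac{(1-\nu)\alpha^3}{2(2-\alpha)}\Big(\frac{\nu y_i}\sigma\Big)^2.$$
- (b) For $m\le i<N$, let $y_{i+1}=(1-\nu\alpha)y_i$ and $u_{i+1}=A\|u_i\|e_{i+1}$.
- (c) For $i=N$, take the first point of the next round.

Within a round $\frac12\le\nu y_i/\sigma\le1$. So in (a) we have $c\le1-\lambda\le\frac12$ and $\|u_{i+1}\|=\|u_i\|=\sigma$. Also $\|u_N\|=A^{2H}\sigma$. If $y^+=A^H\sigma/\nu$ denotes the first coordinate after step (c), then

$$y_N\le y^+\le\|u_N\|,\qquad y_N\le\|u_N\|/A. \tag{5.8}$$

Now number all points consecutively and prescribe

$$f_k=Q(x_k),\qquad g_k=(x_k-x_{k+1})/\alpha_k.$$

*The estimates.* By (2.1), $\gamma_{k+1}=2/\alpha+2(f_{k+1}-f_k)/\|s_k\|^2$, where $\alpha=\alpha_k$. In a step (a),

$$\|s_k\|^2=\alpha^2\nu^2y_k^2\,\frac{2-\nu\alpha}{2-\alpha},\qquad2(f_{k+1}-f_k)=-\alpha\nu^2y_k^2(2-\nu\alpha),$$

and hence $\gamma_{k+1}=1$.

In steps (b) and (c), $u_{k+1}\perp u_k$, so $\|s_k\|^2\ge\|u_k\|^2+\|u_{k+1}\|^2$. The changes in $\nu y^2$ and in $c\|u\|^2$ have opposite signs, and each has modulus at most $\|s_k\|^2$. For $\nu y^2$ this follows from the bound $2\sigma^2$ on its change in (b), and from (5.8) in (c). Thus $|\gamma_{k+1}-2/\alpha|\le1$, and

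$$1\le\gamma_{k+1}\le3/\alpha_k. \tag{5.9}$$

*The steplengths.* We choose $\alpha_k$ inductively. All estimates are at least $\gamma_0=1$, so (2.3) describes the interval $[t/\Gamma_k,1]$. At point $m$ of each round, $\Gamma_k=1$. By (5.9), each of the following $2H+1$ steps multiplies $\Gamma_k$ by at most $3/t$, and steps (a) never increase it. Hence $[t/\Gamma_k,1]\subset[\delta,1]$ at all times.

For $\alpha\in[t/\Gamma_k,1]$, the construction gives a nonzero gradient $g_k(\alpha)$ that depends continuously on $\alpha$. The earlier data and $f_k$ do not depend on $\alpha$. The rule's response to $g_k(\alpha)$ is therefore a continuous map of this interval into itself. Let $\alpha_k$ be a fixed point. With these choices, the rule generates $\{x_k\}$ on every function that interpolates the data.

*Separation of the points.* Fix $i\ne j$, and put $U=\max\{\|u_i\|,\|u_j\|\}$ and $Q_{ij}=Q(x_j-x_i)$. We claim that $\|u_j-u_i\|^2\ge cU^2$.

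All the norms are powers of $A$, so the claim is clear if they differ. Suppose they agree. If the points belong to one round, both have local number at most $m$, and $u_i^Tu_j/U^2$ is a nonempty product of factors $\lambda\in[\frac12,1-c]$. If they belong to different rounds, the earlier point has the larger local number, and that number exceeds $m$. Then $u_i\perp u_j$. This proves the claim, and so

$$Q_{ij}\ge\tfrac12c^2U^2,\qquad\|x_j-x_i\|^2\ge c. \tag{5.10}$$

*Interpolation.* Let $b_i=g_i-\nabla Q(x_i)$. In every step, $u_{i+1}=\lambda u_i+v_i$ with $0\le\lambda\le1-c$, $v_i\perp u_i$ and $\|v_i\|\le A\|u_i\|$. All coordinates of $v_i$ and of the iterates are nonnegative. The $u$-component of $b_i$ is

$$\beta_iu_i-v_i/\alpha_i,\qquad\beta_i=(1-\lambda)/\alpha_i-c\in[0,1/\delta].$$

Its $y$-component $b_i^y$ vanishes in (a) and (b). In (c) it lies in $[-\|u_i\|/\delta,0]$, by (5.8). Therefore $\|b_i\|\le3A\|u_i\|/\delta$, and

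$$b_i^T(x_j-x_i)=\beta_iu_i^T(u_j-u_i)-v_i^Tu_j/\alpha_i+b_i^y(y_j-y_i).$$

The first term is nonpositive if $\|u_j\|\le\|u_i\|$, and is at most $U^2/(A\delta)$ otherwise. The second is nonpositive. The third is at most $|b_i^y|\,y_i\le U^2/(A\delta)$, again by (5.8). By (5.10) and the choice of $A$,

$$b_i^T(x_j-x_i)\le\tfrac12Q_{ij}.$$

Take $\mu=\nu c/4$ and $L=17A^4$. Then $\frac\mu2\|x_j-x_i\|^2\le\frac14Q_{ij}$, so

$$D_{ij}=Q_{ij}-b_i^T(x_j-x_i)-\tfrac\mu2\|x_j-x_i\|^2\ge\tfrac14Q_{ij}.$$

The eigenvalues of $\nabla^2Q$ lie in $[\mu,1]$. Together with (5.10), this gives

$$\|p_j-p_i\|\le\sqrt{2Q_{ij}}+\frac{6AU}\delta\le\Big(1+\frac{6A}{c\delta}\Big)\sqrt{2Q_{ij}}\le A^2\sqrt{2Q_{ij}}.$$

Hence $R_{ij}\le Q_{ij}/16$. Both $\|x_j-x_i\|^2$ and $\|p_j-p_i\|^2$ are bounded by fixed multiples of $Q_{ij}$, so (5.1) holds. Proposition 5.1 provides $f$.

Finally, $f(x_k)=Q(x_k)\to\infty$ because the scales tend to infinity. The condition number is $\kappa=136NA^4/c$. Here $N\le3mH$, and $\ln A$ and $\ln(1/c)$ are $O(H\ln(3/t))$. This gives the stated bound. □

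**Corollary 5.2** *If a rule with memory $m$ and damping $t$ converges for every $n$, every $f\in\mathcal F_n(\kappa)$ and every initial point, then*

$$m\ge\kappa\exp\big(-C_t\sqrt{\ln(2\kappa)}\,\big).$$

*Proof* We may assume $m\le\kappa$. Theorem 5.2 then gives $\kappa<m\exp(C_t\sqrt{\ln(2m)})\le m\exp(C_t\sqrt{\ln(2\kappa)})$. □

## 6 Conclusion

With backtracking, the SM method converges on every class $\mathcal F_n(\kappa)$ using a single curvature estimate [14]. Without it, no rule in the class of Definition 2.1 has this property. The least memory for which some such rule converges in all dimensions is $\kappa^{1+o(1)}$.

For the rule that uses the largest recent estimate, the critical memory is asymptotic to $\kappa\ln^2\kappa/(4\ln2)$ in every dimension $n\ge2$. Failure below this level persists under small changes of the initial point and of the function.

The lower bounds are asymptotic, and we have not tried to make them effective for moderate $\kappa$. We have not determined the critical memory in one variable, nor the exact order for the best rule, which lies between $\kappa\,e^{-O(\sqrt{\ln\kappa})}$ and $O(\kappa\ln^2\kappa)$.
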